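# The Networks That Withstand Mobile Adversaries: Log-Linear Learning in Large Bounded-Degree Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On which networks does log-linear learning keep its performance guarantee when an informed adversary can move? Does protection come from sparse or from rich connectivity? We answer these questions for graphical coordination games of bounded degree, with the rationality parameter large but fixed as the network grows. Call a sequence of networks *secure* if a small enough constant fraction of adversarial nodes causes arbitrarily little long-run welfare loss per agent, for every payoff gain and after any removal of links. We prove that security fails exactly when a positive fraction of the agents lie in expanding communities of intermediate size, meaning unbounded but sublinear. Rings, planar graphs and random regular graphs are therefore secure against all history-dependent policies. A ring of intermediate-size expanders is not: when the payoff gain is small, every positive budget drives it to the inferior convention. Finally, no network is vulnerable in this sense to static adversaries, or to adversaries that relocate uniformly at random on a prearranged schedule.

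## I. Introduction

Log-linear learning is a distributed rule under which the agents of a potential game come to play near-optimal profiles in the long run [2]. The guarantee rests on an explicit formula for the stationary distribution. An adversary who moves in response to the agents' choices destroys that formula. A system operator would like to know whether the guarantee survives anyway, and how the answer depends on the network.

Paarporn, Canty, Brown, Alizadeh and Marden [1] studied this question on ring graphs. They found minimally connected rings to be the most susceptible in their class. They also found that a weak adversary gains more from mobility than from knowledge of the network. Their analysis sends the noise to zero while the network is held fixed.

This paper treats arbitrary networks of bounded degree and holds the noise fixed while the network grows. In that regime we identify the one structural feature that a weak adversary can exploit.

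### A. Model: Coordination on a Network

The agents $N=\{1,\dots,n\}$ are the vertices of a graph $G=(N,\mathcal E)$. Each plays $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and pays $0$ otherwise. The *payoff gain* is $\alpha\in(0,1]$, and the welfare $W$ is the sum of all payoffs.

We identify a profile with the set $a\subseteq N$ of agents playing $y$, so $\varnothing$ is optimal. Let $\operatorname{vol}(a)$ be the sum of the degrees in $a$, and let $\partial a$ be the set of edges leaving $a$. Define

$$H_G(a):=\tfrac12\big(W(\varnothing)-W(a)\big)=\tfrac\alpha2\operatorname{vol}(a)+\big(1+\tfrac\alpha2\big)|\partial a|.$$

Then

$$\tfrac\alpha2\operatorname{vol}(a)\le H_G(a)\le 2\operatorname{vol}(a).\tag{1}$$

For a set function $H$, put $\Delta_iH(a)=H(a\cup\{i\})-H(a\setminus\{i\})$. When $H=H_G$, this is agent $i$'s payoff from $x$ minus its payoff from $y$.

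### B. Models of Adversarial Influence

We use the adversary of [1]. Before each step it selects disjoint sets $S_x,S_y$ with $|S_x|+|S_y|\le\gamma n$. It appears to these agents as one extra neighbor playing $x$ or $y$, respectively. Set $\xi_i=1+\alpha$ on $S_x$, $\xi_i=-1$ on $S_y$, and $\xi_i=0$ elsewhere. A uniformly random agent $i$ then revises its action, choosing $y$ with probability

$$\frac{1}{1+\exp\big(\beta(\Delta_iH(a)+\xi_i)\big)},\tag{2}$$

where $H=H_G$ and $\beta>0$ is the rationality parameter.

A *policy* $\pi$ with budget $\gamma$ may use the graph, all past randomness and any auxiliary randomness. It cannot foresee the next revision. Its *loss* is

$$\mathcal L(\pi)=\limsup_{t\to\infty}\frac1{tn}\sum_{s<t}\mathbb E\,H_G(a(s)).$$

The corresponding efficiency is $1-n\mathcal L(\pi)/((1+\alpha)|\mathcal E|)$. Let $\mathcal L^*(G,\alpha,\beta,\gamma)$ be the supremum of the loss over policies and initial profiles.

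A *network sequence* $(G_n)$ is indexed by an infinite set of integers. The graph $G_n$ has $n$ vertices and maximum degree at most a constant $d$.

**Definition 1.** A network sequence is *resilient at $\alpha$* if

$$\limsup_{\beta\to\infty}\ \lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \mathcal L^*(G_n,\alpha,\beta,\gamma)=0.$$

It is *secure* if every sequence of spanning subgraphs $G_n'\subseteq G_n$ is resilient at every $\alpha\in(0,1]$.

Resilience means that the operator can meet any loss tolerance with a rationality level and a tolerated budget that do not depend on $n$. Security asks that this remain true after link failures.

### C. Summary of Contributions

Our main result, Theorem 2.1, characterizes security. The only obstruction is a linear number of agents lying in expanding communities whose sizes are unbounded but $o(n)$.

The harder direction is Theorem 2.2. It shows that, without such communities, a weak mobile adversary spreads $y$ essentially no further than a small uniform subsidy would. This covers random regular graphs, where the dynamics can take exponentially long to mix and the long run is decided by rare transitions.

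Theorem 2.3 supplies the matching attack for small payoff gains. Theorem 3.1 shows that static adversaries and randomly relocating adversaries are harmless on every network as the budget tends to zero.

### D. Related Work

The closest works are [1] and the paper of Brown, Borowski and Marden [3]. Both determine the power of mobile adversaries on ring graphs in the zero-noise limit, and [3] asks how graph structure affects susceptibility in general. Defenses against static attacks are studied in [4]. Shah and Marden [5] show that completely uncoupled welfare-maximizing rules are fragile to a single deviant.

In our games log-linear learning is Glauber dynamics for a ferromagnetic Ising model. Chin, Moitra, Mossel and Sandon [6] study this dynamics when a fixed set of sites is corrupted. Gaitonde and Mossel [7] recover the stationary law of a corrupted chain that has a spectral gap. Crawford and De Roeck [8] treat uniformly small perturbations on $\mathbb Z^d$ in the uniqueness regime. Theorem 2.2 allows the corrupted set to move and assumes nothing about mixing.

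Several ingredients of our proofs are known. Liu et al. [9] derive local optimality from a small Dirichlet form. Lemma 4.3 is a superexponential estimate in the style of [11], and Lemma 4.5(c) uses the Donsker–Varadhan functional [10]. Our cohesive sets are relatives of Morris's cohesive sets [12] and Young's autonomous sets [13]. Montanari and Saberi [14] use submodularity to analyze barriers in the unattacked dynamics. The main new step is to give each profile a label such that nested labels differ by a linear number of agents, and then to compare the flows between labels.

## II. Analysis of Susceptible Networks

**Definition 2.** A nonempty set $C\subseteq N$ is a *$(\delta,K)$-community* if every $D\subseteq C$ with $|D|\le K$ has at least $\delta|D|$ edges to $C\setminus D$. Here $\delta>0$, and $K\ge1$ is an integer.

A network sequence is *modular* if there are $\delta,\sigma>0$ with the following property. For every $K$ and every $\kappa>0$, infinitely many $G_n$ contain disjoint $(\delta,K)$-communities, each of size at most $\kappa n$, that together cover at least $\sigma n$ agents.

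A $(\delta,K)$-community has more than $K$ members. The communities witnessing modularity are thus large in absolute terms and small relative to the network.

**Theorem 2.1.** *A network sequence of bounded degree is secure if and only if it is not modular.*

Each direction follows from a more detailed statement. The first allows weighted links and individual preferences. Call $H$ a *$B$-bounded coordination potential* on $G$ if

$$H(a)=\sum_{e\in\partial a}w_e+\sum_{i\in a}h_i,\qquad 0\le w_e\le B,\qquad |\Delta_iH|\le B\ \text{ for all } i.$$

**Theorem 2.2.** *Fix $d,K\ge1$, $B\ge2$ and $\varepsilon,\kappa\in(0,1)$, and put $\delta=\varepsilon^2/(64B)$. There is $\beta_0$ such that every $\beta\ge\beta_0$ admits $\gamma_0>0$ and $n_0$ with the following property.*

*Let $G$ have $n\ge n_0$ vertices, maximum degree at most $d$, and no $(\delta,K)$-community of size at most $\kappa n$. Let the agents follow (2) for a $B$-bounded coordination potential $H$, and let $M$ minimize $H(a)-\varepsilon|a|$. Then every policy with budget $\gamma_0$ satisfies*

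$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,|a(s)\setminus M|\le\varepsilon n.$$

Here $M$ is a profile that would be optimal if each agent were paid $\varepsilon$ for playing $y$.

**Theorem 2.3.** *Fix $\delta\in(0,1]$, $0<\alpha\le\delta/(2d^2)$, and $\beta$ large enough that*

$$q:=e^2d\,e^{-\beta\delta/(4d)}\le\tfrac12.$$

*Suppose that $G_n$ contains disjoint $(\delta,K_n)$-communities with union $V_n$, where $K_n\to\infty$ and the largest community has size $o(n)$. Suppose also that only $o(n)$ edges meet $V_n$ without lying inside one of these communities.*

*Then for every $\gamma>0$ there are deterministic stationary policies, with budget $\gamma$ and $S_x=\varnothing$, under which the long-run mean number of $x$ players in $V_n$ is at most $2qn+o(n)$. Consequently,*

$$\mathcal L^*(G_n,\alpha,\beta,\gamma)\ge\frac{\alpha\operatorname{vol}(V_n)}{2n}-\alpha dq-o(1).$$

Since $\gamma$ is arbitrary, $o(n)$ adversarial nodes suffice for this attack.

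The criterion is easy to apply. A sequence is *hyperfinite* [15] if, for every $\varepsilon>0$, deleting at most $\varepsilon n$ edges leaves components of size bounded in terms of $\varepsilon$. Rings, grids and bounded-degree planar graphs are hyperfinite [16]. Call a sequence *locally sparse* if, for every $\varepsilon>0$, there is $\kappa>0$ such that for large $n$ every set of $s\le\kappa n$ vertices spans at most $(1+\varepsilon)s+1/\kappa$ edges.

**Corollary 2.1.**

*(a) Hyperfinite network sequences are secure.*

*(b) Locally sparse network sequences are secure. In particular, for $d\ge3$ one can discard a vanishing fraction of the $d$-regular graphs so that every sequence of the remaining graphs is secure.*

*(c) For all large even $m$ and all multiples $n$ of $m$, there is a cubic graph $G_{n,m}$, consisting of a ring with chords inside consecutive blocks of length $m$, with the following properties. A sequence of these graphs is secure if $m$ is bounded or if $n/m$ is bounded. If both $m$ and $n/m$ tend to infinity, then for small $\alpha$ and large $\beta$ every positive budget reduces the efficiency to at most $\frac1{1+\alpha}+e^{-\Omega(\beta)}+o(1)$.*

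Part (c) shows that susceptibility is not monotone in the range of the links. Short chords and long chords are both safe, while chords of intermediate range are not. The attack in (c) needs no link failures.

## III. The Impact of Information on General Networks

The attack of Theorem 2.3 moves, and it uses knowledge of the network and of the current profile. We now remove each advantage in turn.

A policy is *static* if $S_x$ and $S_y$ never change. It is *blind* if each of its at most $\gamma n$ adversarial nodes has a fixed convention and a prearranged set of relocation times, including time $0$. At each of these times the node attaches to a uniformly random agent, independently of the past. An agent reached by several nodes feels only one of them. The schedules are arbitrary, so some nodes may stay put while others move at every step.

**Theorem 3.1.** *Let $G$ be any graph, let $\alpha\in(0,1]$, and let $\beta>0$. A policy $\pi$ with budget $\gamma$ satisfies*

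$$\mathcal L(\pi)\le\gamma+\frac{\log2}{\beta}\quad\text{if it is static,}\qquad \mathcal L(\pi)\le\frac4\alpha\Big(\lceil e^\beta\rceil\gamma+\frac{\log 2}\beta\Big)\quad\text{if it is blind.}$$

The static bound is standard and is included for comparison. Both bounds vanish under the limits of Definition 1. In the zero-noise analysis of rings in [1], mobility alone is enough for a weak adversary. At fixed noise on large networks, neither random mobility nor knowledge of the network is enough by itself.

## IV. Proofs: Networks Without Small Communities

### A. Preliminary: Stationary Policies and Couplings

**Lemma 4.1.** *For any function $g$ on profiles, the largest long-run average of $\mathbb E\,g(a(t))$ over all policies is attained by a deterministic stationary policy, from every initial profile. The same holds within the policies having $S_x=\varnothing$.*

*Proof.* There are finitely many states and actions, and every stationary policy gives an irreducible chain. Hence the optimality equation

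$$g^*+v(a)=g(a)+\max_S\sum_{a'}P_S(a,a')v(a')$$

has a solution [20, §8.4], where $P_S$ is the kernel under the influence sets $S$. Summing along the process bounds the average of every policy by $g^*$. A policy that selects a maximizer attains $g^*$. ∎

A coordination potential is *submodular*: adding a set $D$ to a larger profile disjoint from $D$ raises $H$ by no more than adding it to a smaller one. In particular, (2) is increasing in $a$.

We couple processes by selecting the same agent and using one uniform random variable, with $y$ chosen when that variable is below (2). This coupling preserves inclusion of profiles whenever the larger process has at least as much external incentive to play $y$. We call this *monotonicity*.

We also use two standard bounds. A distribution proportional to $e^{-\beta J}$ on at most $2^n$ points satisfies

$$\mathbb E J\le\min J+(n\log2)/\beta.\tag{3}$$

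In a graph of maximum degree $d$, each vertex lies in at most $(ed)^j$ connected sets of size $j$.

### B. Proof of Theorem 2.2

The proof has four steps.

**Step 1: Labels.** We assign a label to every profile so that distinct nested labels differ by a linear number of agents.

**Step 2: Quiet profiles.** Under any policy the process keeps returning to profiles at which few small coalitions can improve. Such a profile is almost contained in its label.

**Step 3: Reversal.** For every passage to a higher label we construct a return passage of length $O(n)$ and compare the two probabilities.

**Step 4: Balance of flows.** The adversary distorts these probabilities by a factor $e^{O(n)}$. A small subsidy is worth $e^{\Omega(\beta n)}$ per change of label and absorbs the distortion.

Set

$$\lambda=\frac{\varepsilon^2}8,\qquad R=\Big\lfloor\frac{\kappa n}2\Big\rfloor,\qquad r=\frac{\lambda\kappa n}{100B},\qquad\theta=\frac{\lambda^2\kappa}{400KB^2},\qquad\Lambda=K(ed)^K.$$

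Thus $2B\delta=\lambda/4$ and $2KB\theta n=\lambda r/2$. Choose $\beta_0$ so that every $\beta\ge\beta_0$ satisfies

$$\beta\lambda\kappa\ge100,\qquad 2\Lambda e^{-\beta\lambda/4}\le\theta\varepsilon/8.\tag{4}$$

Fix such a $\beta$. We will choose an integer $T$, then $\gamma_0$, and finally $n_0$. None of them depends on $G$ or $H$. Throughout, $n$ is large, so that $r\le R$ and $R\ge\kappa n/3$.

By Lemma 4.1 we may take $\pi$ to be deterministic and stationary. Let $\nu$ be its stationary distribution.

Let $P$ be the unattacked chain. For $c\subseteq b\subseteq N$, let $P^{c,b}$ be the *auxiliary chain* in which the agents of $c$ are frozen at $y$, and the others follow (2) with $\xi=0$ and potential

$$H'(a)=H(a)-2\lambda|a\cap b|.$$

It is reversible with respect to $e^{-\beta H'}$ on $\{a:a\supseteq c\}$. Write $P^b=P^{b,b}$, so that $P=P^\varnothing$. A subscript $t$ denotes the $t$-step kernel.

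In all these chains, and under $\pi$, an unfrozen revising agent chooses each action with probability at least $\rho:=e^{-3\beta B}$. Since $j!/n^j\ge e^{-n}$ for $j\le n$,

$$P\text{ moves from $a$ to $a'$ in $|a\triangle a'|$ steps with probability at least }e^{-n}\rho^{|a\triangle a'|}.\tag{5}$$

In particular, $P$ reaches any nonempty set of profiles within $n$ steps with probability at least $p_0:=e^{-n}\rho^n$.

**Proof of Step 1**

Let $F(a)=H(a)-\lambda|a|$, which is submodular. Call a set $a$

- *cohesive* if $F(a\setminus D)>F(a)$ for all nonempty $D\subseteq a$ with $|D|\le R$;
- *closed* if $F(a\cup D)\ge F(a)$ for all $D$ with $|D|\le R$;
- *stable* if it is both cohesive and closed.

**Lemma 4.2.**

*(a) If $c$ is cohesive and $0<|c\setminus u|\le R$, then $F(u\cup c)<F(u)$. Hence, if $c$ is cohesive and $b$ is closed, either $c\subseteq b$ or $|c\setminus b|>R$.*

*(b) Every $a$ has a cohesive subset $\operatorname{core}(a)$ containing all its cohesive subsets, and $F(\operatorname{core}(a))\le F(a)$.*

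*(c) Every cohesive $c$ has a smallest closed superset $\operatorname{cl}(c)$. This set is stable, and $F(\operatorname{cl}(c))\le F(c)$. It is contained in every $u\supseteq c$ that satisfies $F(u\cup D)\ge F(u)$ for all $D\subseteq\operatorname{cl}(c)$ with $|D|\le R$.*

*Proof.* (a) Submodularity gives $F(u\cup c)-F(u)\le F(c)-F(c\cap u)<0$.

(b) Let $c_1,c_2$ be cohesive, and obtain $u$ by deleting between $1$ and $R$ agents from $c_1\cup c_2$. By (a),

$$F(u)\ge F(u\cup c_1)\ge F(c_1\cup c_2),$$

and at least one inequality is strict. So unions of cohesive sets are cohesive. Since $\varnothing$ is cohesive, the core exists.

Now take an inclusion-minimal $u$ with $\operatorname{core}(a)\subseteq u\subseteq a$ and $F(u)\le F(a)$. Suppose that $F(u\setminus D)\le F(u)$ for some nonempty $D\subseteq u$ with $|D|\le R$. Put $u'=(u\setminus D)\cup\operatorname{core}(a)$. If $D$ misses the core, then $u'=u\setminus D$. If $D$ meets the core, then $F(u')<F(u)$ by (a). Either way $u'$ contradicts minimality. Thus $u$ is cohesive, and so it equals the core.

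(c) Start from $c_0=c$. While $c_j$ is not closed, let $c_{j+1}=c_j\cup D$, where $D$ is inclusion-minimal subject to $|D|\le R$ and $F(c_j\cup D)<F(c_j)$.

Each $c_{j+1}$ is cohesive, by induction. Indeed, obtain $u$ by deleting between $1$ and $R$ of its agents. Then

$$F(u)\ge F(u\cup c_j)\ge F(c_{j+1}).$$

The first inequality is strict if an agent of $c_j$ was deleted, by (a). The second is strict if an agent of $D$ was deleted, by minimality.

The process ends at a stable set, which we call $\operatorname{cl}(c)$. For $u$ as in the statement, induction and (a) give $c_j\subseteq u$ for every $j$. This applies in particular to every closed $u\supseteq c$. ∎

Define the *label* of $a$ as

$$L(a)=\operatorname{cl}(\operatorname{core}(a)).$$

The label is stable, is increasing in $a$, and satisfies $F(L(a))\le F(a)$. By Lemma 4.2(a) and (c),

$$b\text{ stable and }|a\setminus b|\le R\quad\Longrightarrow\quad L(a)\subseteq b.\tag{6}$$

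**Proof of Step 2**

Consider an auxiliary chain with potential $H'$. A connected set $D$ of at most $K$ unfrozen agents is *improving* at $a$ if $H'(a\triangle D)\le H'(a)-\lambda/4$. Let $I(a)$ count the improving sets, and call $a$ *quiet* for the chain if $I(a)\le\theta n$. Let $Z$ be the set of profiles that are quiet for $P$.

**Lemma 4.3.** *There is an integer $T\ge1$, independent of $n$, with the following property. From any initial profile, an auxiliary chain avoids its quiet profiles at all times $1,\dots,Tn$ with probability at most $e^{-2n}p_0$.*

*Proof.* Let $P'$ be the kernel and $\mu$ its stationary law. Define

$$\mathcal D(f)=\tfrac12\sum_{a,a'}\mu(a)P'(a,a')(f(a)-f(a'))^2.$$

We claim that every function $f$ satisfies

$$\mathbb E_\mu[If^2]\le\tfrac18\theta\varepsilon n\,\mathbb E_\mu f^2+C_0n\,\mathcal D(f),\qquad C_0:=4\Lambda Ke^{2\beta BK}/\rho.\tag{7}$$

To see this, use $f(a)^2\le2f(a\triangle D)^2+2(f(a)-f(a\triangle D))^2$ for each improving $D$.

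For the first term, $\mu(a)\le e^{-\beta\lambda/4}\mu(a\triangle D)$, and there are at most $\Lambda n$ candidate sets $D$. By (4), these terms contribute at most $\frac18\theta\varepsilon n\,\mathbb E_\mu f^2$.

For the second term, flip the agents of $D$ one at a time. Each flip changes $\mu$ by a factor of at most $e^{2\beta B}$, so Cauchy–Schwarz gives

$$\mathbb E_\mu(f(a)-f(a\triangle D))^2\le Ke^{2\beta BK}\sum_{i\in D}\mathbb E_\mu(f(a)-f(a\triangle\{i\}))^2.$$

Each agent lies in at most $\Lambda$ candidate sets, and each single flip has probability at least $\rho/n$. This proves (7).

If $f$ vanishes on quiet profiles, (7) yields $\mathcal D(f)\ge\frac{\theta}{2C_0}\mathbb E_\mu f^2$. The kernel $P'$ is an average of orthogonal projections in $L^2(\mu)$, so it is positive semidefinite. Its restriction to the non-quiet profiles therefore has norm at most $1-\theta/(2C_0)$. Since $\min\mu\ge2^{-n}e^{-2\beta Bn}$, the probability in question is at most

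$$2^{n/2}e^{\beta Bn}\big(1-\theta/(2C_0)\big)^{Tn-1}.$$

Take $T$ large. ∎

The next lemma is the only place where the absence of communities is used.

**Lemma 4.4.** *Let $a$ be quiet for an auxiliary chain with potential $H'$. Let $D$ consist of at most $2R$ unfrozen agents who all play the same action in $a$. Then*

$$H'(a\triangle D)\ge H'(a)-\tfrac\lambda2(|D|+r).\tag{8}$$

*Moreover, $|a\setminus L(a)|\le r$ for every $a\in Z$.*

*Proof.* A nonempty set of at most $\kappa n$ agents is not a community. It therefore contains a nonempty set $D_1$, of size at most $K$, with fewer than $\delta|D_1|$ edges to the rest. Remove such sets from $D$ repeatedly, and split them into connected components. This partitions $D$ into connected parts $D_j$ of size at most $K$, with at most $\delta|D|$ edges between parts. Hence

$$H'(a\triangle D)-H'(a)\ge\sum_j\big(H'(a\triangle D_j)-H'(a)\big)-2B\delta|D|.$$

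At most $\theta n$ parts are improving, and each of them contributes at least $-2BK$. Every other part contributes at least $-\lambda/4$. This gives (8).

Now let $a\in Z$. Among the sets $D\subseteq a$ with $|D|\le2R$, take a largest minimizer $D^*$ of $F(a\setminus D)$. By (8),

$$0\ge F(a\setminus D^*)-F(a)\ge\tfrac\lambda2(|D^*|-r).$$

Thus $|D^*|\le r\le R$. By the choice of $D^*$, deleting between $1$ and $R$ further agents strictly increases $F$. So $a\setminus D^*$ is cohesive and lies in $L(a)$. ∎

Write $\mathbb P_a$ and $\mathbb P^\pi_a$ for the laws of the unattacked and attacked processes started at $a$. Put $t^*=(3T+2)n$.

**Lemma 4.5.** *If $\gamma_0$ is small enough, independently of $n$, then the following hold.*

*(a) If an event $A$ depends on the first $t^*$ steps and $\mathbb P_a(A)\ge p_0$, then $e^{-2n}\mathbb P_a(A)\le\mathbb P_a^\pi(A)\le e^{2n}\mathbb P_a(A)$.*

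*(b) From any initial profile, the attacked process avoids $Z$ at all times $1,\dots,Tn$ with probability at most $p_0$.*

*(c) $\nu(Z)\ge1-\varepsilon/4$.*

*Proof.* Record the selected agents and their choices. Let $Y$ count the steps, among the first $t^*$, at which the selected agent lies in the influence sets that $\pi$ assigns to the current profile.

The likelihood ratio of the two laws lies between $\rho^Y$ and $\rho^{-Y}$. It is thus between $e^{-n}$ and $e^n$ when $Y\le n/(3\beta B)$. Under either law, $Y$ is dominated by a binomial variable with parameters $t^*$ and $\gamma_0$. It exceeds that threshold with probability at most

$$\big(3e\beta B(3T+2)\gamma_0\big)^{n/(3\beta B)},$$

which is at most $p_0/2$ for small $\gamma_0$. So every event $A$ of the first $t^*$ steps satisfies $\mathbb P^\pi_a(A)\le e^n\mathbb P_a(A)+p_0/2$, and likewise with the laws exchanged. This proves (a). Together with Lemma 4.3, it proves (b).

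For (c), let $Q$ be the attacked kernel and $\mu$ the stationary law of $P$. Put $f=\sqrt{\nu/\mu}$ and $z=f(a')/f(a)$. Stationarity gives $\sum_{a,a'}\nu(a)Q(a,a')\log z=0$. Therefore

$$\mathcal D(f)=\sum_{a,a'}\nu(a)\big[P(a,a')(1-z)+Q(a,a')\log z\big]\le\sum_{a,a'}\nu(a)Q(a,a')\log\frac{Q(a,a')}{P(a,a')},$$

where we maximized each bracket over $z>0$. By convexity of relative entropy, the right side is at most $\gamma_0\log(1/\rho)$. For small $\gamma_0$, (7) now gives $\mathbb E_\nu I\le\theta\varepsilon n/4$. Markov's inequality proves (c). ∎

**Proof of Step 3**

This step concerns only unattacked chains.

**Lemma 4.6.** *Let $b$ be closed. Start either $P$ or a chain $P^{c,b}$ at one of its states contained in $b$. With probability at least $1/2$, it reaches within $Tn$ steps a profile $u$ that is quiet for that chain and satisfies $|u\setminus b|\le R$.*

*Proof.* By monotonicity, the chain stays inside a copy of $P^b$ started at $b$. If $v\supseteq b$ and $|v\setminus b|=R$, then reversibility and closedness give

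$$P^b_t(b,v)\le e^{-\beta(H(v)-H(b))}\le e^{-\beta\lambda R}.$$

The copy therefore acquires $R$ agents outside $b$ within $Tn$ steps with probability at most $Tn\,2^ne^{-\beta\lambda R}\le1/4$. Lemma 4.3 completes the proof. ∎

**Lemma 4.7.** *Let $c$ be cohesive, let $b'=\operatorname{cl}(c)$, and suppose $|a'\setminus b'|\le r$. Started at $a'$, the chain $P$ reaches a subset of $c$ within $(T+1)n$ steps with probability at least*

$$\exp\Big(\beta\big[H(b')-H(c)-2\lambda|b'\setminus c|\big]-2n-7\beta Br\Big).$$

*Proof.* Run $P'=P^{c,b'}$, with potential $H'$, from $c$. By Lemma 4.6 and a union bound over times and profiles, there are a time $t\le Tn$ and a profile $u\supseteq c$, quiet for $P'$, such that

$$|u\setminus b'|\le R,\qquad P'_t(c,u)\ge e^{-n}.$$

We first show that $|b'\setminus u|\le r$. For $D\subseteq b'\setminus u$ with $|D|\le2R$, (8) gives

$$F(u\cup D)-F(u)=H'(u\cup D)-H'(u)+\lambda|D|\ge\tfrac\lambda2(|D|-r).$$

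A minimizer $D^*$ of the left side thus has $|D^*|\le r$. Adding at most $R$ agents of $b'$ to $u\cup D^*$ cannot lower $F$. By Lemma 4.2(c), $b'\subseteq u\cup D^*$, as required.

It follows that

$$H'(u)\ge H'(u\cup b')-Br\ge H'(b')-Br,$$

where the second inequality holds because $b'$ is closed. Reversibility now gives

$$P'_t(u,c)\ge\exp\big(\beta[H'(b')-H'(c)]-n-\beta Br\big).$$

Since $|a'\setminus u|\le2r$, (5) takes $P$ from $a'$ to $a'\cap u$ with probability at least $e^{-n-6\beta Br}$. By monotonicity, $t$ steps later it lies inside $c$ with probability at least $P'_t(u,c)$. Multiply the two bounds. ∎

An *upper family* is a family of stable sets that contains every stable superset of each of its members.

**Proposition 4.1.** *Let $\mathcal A$ be a nonempty upper family, let $b\notin\mathcal A$ be stable, and suppose $|a\setminus b|\le r$. Let $p$ be the probability that $P$, started at $a$, reaches a profile with label in $\mathcal A$ within $Tn$ steps.*

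*Then some $b'\in\mathcal A$, with $b'\supseteq b$ and $|b'\setminus b|>R$, has the following property. From every $a'$ with $|a'\setminus b'|\le r$, the chain $P$ reaches a profile in $Z$ with label contained in $b$, within $t^*$ steps, with probability at least*

$$p\,\exp\Big(\beta\big[H(b')-H(b)-2\lambda|b'\setminus b|\big]-5n-11\beta Br\Big).$$

*Proof.* Labels are increasing, so $P^b$ started at $a\cup b$ reaches a label in $\mathcal A$ within $Tn$ steps with probability at least $p$. Hence there are $s\le Tn$ and $v\supseteq b$ with

$$L(v)\in\mathcal A,\qquad P^b_s(a\cup b,v)\ge e^{-n}p.$$

Put $c=\operatorname{core}(v)$ and $b'=L(v)$. Since $b$ is cohesive, $b\subseteq c\subseteq b'$. Since $b'\ne b$, Lemma 4.2(a) gives $|b'\setminus b|>R$. Lemma 4.2(b) gives $H(c)\le H(v)$.

The return passage from $a'$ has four stages.

1. Reach a subset of $c$, and hence of $v$. Lemma 4.7 bounds the probability.

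2. In $s$ further steps, reach a subset of $a\cup b$. By monotonicity and reversibility, this has probability at least
$$P^b_s(v,a\cup b)\ge e^{-n}p\,e^{\beta(H(v)-H(a\cup b))}\ge p\,e^{\beta(H(c)-H(b))-n-\beta Br}.$$

3. Reach a subset of $b$. By (5), this has probability at least $e^{-n-3\beta Br}$.

4. Reach a profile in $Z$ with label contained in $b$. By Lemma 4.6 and (6), this has probability at least $1/2$.

The stages take at most $t^*$ steps in total. Multiply the bounds, using the strong Markov property and $|b'\setminus c|\le|b'\setminus b|$. ∎

**Proof of Step 4**

For a stable set $b$, define

$$\bar\nu(b)=\nu\{a\in Z:L(a)=b\},\qquad\omega(b)=e^{-\beta(H(b)-3\lambda|b|)}.$$

Extend both to families by summation. Let $\mathcal S$ be the family of all stable sets.

**Proposition 4.2.** *Every upper family $\mathcal U$ satisfies $\bar\nu(\mathcal U)/\bar\nu(\mathcal S)\le\omega(\mathcal U)/\omega(\mathcal S)$.*

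*Proof.* Choose a nonempty upper family $\mathcal A$ maximizing $\Gamma=\bar\nu(\mathcal A)/\omega(\mathcal A)$. Then $\Gamma>0$. It suffices to show that $\mathcal A=\mathcal S$, so suppose otherwise.

Let $Z_1$ consist of the profiles in $Z$ with label in $\mathcal A$, and let $Z_0=Z\setminus Z_1$. The set $Z_1$ is nonempty because $\Gamma>0$. The set $Z_0$ is nonempty by Lemma 4.6 and (6), applied to a stable set outside $\mathcal A$.

Run the attacked chain in stationarity. Let $\Phi$ be the probability that it is in $Z_0$ and that its next visit to $Z$ is in $Z_1$. Passages in the two directions alternate, so exchanging $Z_0$ and $Z_1$ gives the same probability $\Phi$.

*Flow into $Z_1$.* For $a\in Z_0$, let $p(a)\ge p_0$ be the probability that $P$, started at $a$, reaches a label in $\mathcal A$ within $Tn$ steps. Fix $a\in Z_0$ maximizing $\nu(a)p(a)$. By Lemma 4.5(a) and (b),

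$$\Phi\le2^n(e^{2n}+1)\,\nu(a)p(a)\le e^{3n}\nu(a)p(a).$$

Let $\mathcal U$ be the family of stable supersets of $L(a)$. Since $\mathcal A\cup\mathcal U$ is an upper family, maximality of $\Gamma$ gives

$$\nu(a)\le\bar\nu(\mathcal U\setminus\mathcal A)\le\Gamma\,\omega(\mathcal U\setminus\mathcal A).$$

Let $b$ maximize $\omega$ on $\mathcal U\setminus\mathcal A$. Then

$$\Phi\le e^{4n}\,\Gamma\,\omega(b)\,p(a).\tag{9}$$

*Flow out of $Z_1$.* Lemma 4.4 gives $|a\setminus b|\le r$, so Proposition 4.1 provides a set $b'\in\mathcal A$. Let $\mathcal V$ consist of the members of $\mathcal A$ contained in $b'$. Since $\mathcal A\setminus\mathcal V$ is an upper family, possibly empty, maximality gives

$$\bar\nu(\mathcal V)\ge\Gamma\omega(\mathcal V)\ge\Gamma\omega(b').$$

Every $a'\in Z$ with label in $\mathcal V$ satisfies $|a'\setminus b'|\le r$. Every profile in $Z$ with label contained in $b$ belongs to $Z_0$. A union bound over time shows that the stationary probability of starting in $Z_1$ and reaching $Z_0$ within $t^*$ steps is at most $t^*\Phi$. Proposition 4.1 and Lemma 4.5(a) therefore give

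$$\begin{aligned}t^*\Phi&\ge\Gamma\,\omega(b')\,p(a)\exp\Big(\beta\big[H(b')-H(b)-2\lambda|b'\setminus b|\big]-7n-11\beta Br\Big)\\&=\Gamma\,\omega(b)\,p(a)\exp\big(\beta\lambda|b'\setminus b|-7n-11\beta Br\big).\end{aligned}\tag{10}$$

Compare (9) with (10), using $t^*\le e^n$ and (4). We obtain

$$\tfrac13\beta\lambda\kappa n\le\beta\lambda R\le12n+11\beta Br\le0.23\,\beta\lambda\kappa n,$$

a contradiction. ∎

*Proof of Theorem 2.2.* Let $\mathbb E_\omega$ denote expectation under $\omega$, normalized on $\mathcal S$. The label $b_0$ of a minimizer of $F$ is stable and satisfies

$$H(b_0)-3\lambda|b_0|\le\min F\le\min H.$$

By (3) and (4), $\mathbb E_\omega H\le\min H+4\lambda n$. Submodularity and the choice of $M$ give

$$H(b)-\min H\ge H(b)-H(b\cap M)\ge H(b\cup M)-H(M)\ge\varepsilon|b\setminus M|.$$

Hence $\mathbb E_\omega|b\setminus M|\le4\lambda n/\varepsilon=\varepsilon n/2$.

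The function $|b\setminus M|$ is increasing in $b$. By Proposition 4.2, the same bound holds under $\bar\nu$ after normalization. Lemmas 4.4 and 4.5(c) now yield

$$\mathbb E_\nu|a\setminus M|\le n(1-\nu(Z))+r+\varepsilon n/2\le\varepsilon n.\qquad∎$$

## V. Proofs: Modular Networks

### A. Proof of Theorem 2.3

We first construct a moving attack that keeps the dynamics reversible. We then show that it is rarely expensive, and finally impose the budget.

Fix $\gamma>0$ and an integer $s\ge1$ with $3dq^s\le\gamma/2$. Put $K=ds$, so that $K\le K_n$ for large $n$. Write $V=V_n$, and let $G^\circ$ be the graph on $V$ formed by the edges inside the communities. Components and the symbols $\partial^\circ$ and $\operatorname{vol}^\circ$ refer to $G^\circ$. In this proof, $X\subseteq V$ denotes a set of agents playing $x$.

**Step 1: A reversible attack.** Let $\varphi(X)$ be the least number of agents whose deletion from $X$ leaves components of size at most $K$. It is additive over components, and its single-agent increments are $0$ or $1$. Call $i\in V$ *pivotal* if

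$$\varphi(X\cup\{i\})-\varphi(X\setminus\{i\})=1.$$

The *ideal process* runs on $V$, with $S_y$ equal to the set of pivotal agents. In it, each agent treats its neighbors along edges outside $G^\circ$ as playing $x$. If agent $i$ has $g_i$ such neighbors, this process is log-linear learning for the potential

$$J(X)=J^\circ(X)-(1+\alpha)\sum_{i\in X}g_i,$$

where

$$J^\circ(X)=\big(1+\tfrac\alpha2\big)|\partial^\circ X|-\tfrac\alpha2\operatorname{vol}^\circ(X)+\varphi(X).$$

Its stationary law is therefore $\mu\propto e^{-\beta J}$. Let $\mu^\circ\propto e^{-\beta J^\circ}$. Since $\sum_ig_i=o(n)$, we have $\mu\le e^{o(n)}\mu^\circ$.

**Step 2: The cost of the attack.** Delete an optimal set of $\varphi(X)$ agents from $X$. Each remaining component $D$ has at least $\delta|D|$ boundary edges in $G^\circ$. These edges end in $V\setminus X$ or at deleted agents. Thus

$$\delta(|X|-\varphi(X))\le|\partial^\circ X|+d\varphi(X).$$

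It follows that $|\partial^\circ X|+\varphi(X)\ge\delta|X|/(2d)$. Since $\alpha\le\delta/(2d^2)$,

$$J^\circ(X)\ge\frac{\delta}{4d}|X|.$$

We now use a Peierls argument. Let $X_{\ge j}$ be the union of the components of $X$ with at least $j$ agents. By additivity, deleting these components lowers $J^\circ$ by $J^\circ(X_{\ge j})$. Hence $\mu^\circ(X_{\ge j}=Y)\le e^{-\beta\delta|Y|/(4d)}$ for every $Y$. Summing over $Y$, component by component, gives

$$\mathbb E_{\mu^\circ}e^{|X_{\ge j}|}\le\exp\Big(n\sum_{l\ge j}(ed)^le^{l-\beta\delta l/(4d)}\Big)\le\exp(2q^jn).\tag{11}$$

Taking $j=1$ and applying Jensen's inequality yields $\mathbb E_\mu|X|\le2qn+o(n)$.

If $i$ is pivotal, its component in $X\cup\{i\}$ has more than $K$ agents. So $i$ is adjacent to a connected subset of $X$ with at least $s$ agents. There are thus at most $d|X_{\ge s}|$ pivotal agents. By (11) and Markov's inequality,

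$$\mu(\text{more than }\gamma n/2\text{ agents are pivotal})\le e^{-q^sn+o(n)}.\tag{12}$$

**Step 3: Imposing the budget.** Order the communities as $C_1,C_2,\dots$. The *capped process* is the ideal process with one change. It influences the pivotal agents of $C_j$ only when $C_1\cup\dots\cup C_j$ contains at most $\gamma n$ pivotal agents. In that case we say that $C_j$ is *served*. The capped process always respects the budget.

Start the two processes in their respective stationary laws and couple them as in Section IV-A. There is a constant $\rho>0$ such that a revising agent chooses $y$ in both whenever the uniform variable is below $\rho$.

A *reset* of $C_j$ is a run of $|C_j|$ steps that selects each of its agents once, with every uniform variable below $\rho$. After a reset the processes agree on $C_j$. A given run is a reset with probability at least $(|C_j|\rho/(en))^{|C_j|}$. This is $e^{-o(n)}$ uniformly in $j$, because the communities have size $o(n)$. So there is $t_1=e^{o(n)}$ such that, with probability $1-o(1)$, the communities are reset in order before time $t_1$.

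By (12), with probability $1-o(1)$ the ideal process has at most $\gamma n/2$ pivotal agents at all times up to $t_1$. Work on this event. Whenever the processes agree on $C_1,\dots,C_{j-1}$, all of $C_1,\dots,C_j$ are served, since $|C_j|\le\gamma n/2$. Agreement on $C_1,\dots,C_{j-1}$ therefore persists, and the next reset of $C_j$ extends it to $C_j$.

By induction, the processes agree at time $t_1$ with probability $1-o(1)$. The capped process thus has stationary mean $\mathbb E|X|\le2qn+o(n)$.

Finally, run the actual dynamics on $G_n$ from the all-$y$ profile, using the influence sets and the randomness of the capped process. By monotonicity, its $x$ players in $V$ always lie in $X$. Lemma 4.1, with $g(a)=|a\cap V|$, gives a deterministic stationary policy that does at least as well from every initial profile. The bound on the loss follows from (1). ∎

**Remark.** Steps 1 and 2 also apply when the whole network is a single expander. By (11), the ideal attack then succeeds with an arbitrarily small *mean* budget fraction, even on a random regular graph. So Theorem 2.2 cannot follow from estimates that use only the mean budget, such as the one in Lemma 4.5(c). It needs the budget to hold at every step.

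### B. Proof of Theorem 2.1

Suppose that $(G_n)$ is modular, with constants $\delta\le1$ and $\sigma$. Along a subsequence there are disjoint $(\delta,K_n)$-communities of size $o(n)$, with $K_n\to\infty$, that cover at least $\sigma n$ agents. Keep only the edges inside these communities. Every covered agent retains an edge. For $\alpha=\delta/(2d^2)$, large $\beta$ and every $\gamma>0$, Theorem 2.3 gives a loss of at least $\alpha\sigma/2-\alpha dq-o(1)$ along the subsequence. Since $q\to0$ as $\beta\to\infty$, the sequence is not secure.

Now suppose that $(G_n)$ is not modular. Fix spanning subgraphs $G'_n$, a payoff gain $\alpha$, and $\varepsilon\in(0,1)$. Put $B=2d$ and $\delta=\varepsilon^2/(64B)$. Every community of $G_n'$ is a community of $G_n$. So there are $K$ and $\kappa\in(0,1)$ such that, for large $n$, every disjoint family of $(\delta,K)$-communities of $G'_n$ of size at most $\kappa n$ covers fewer than $\varepsilon n$ agents.

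Take a maximal such family, with union $V$. Delete all edges meeting $V$ to obtain $G''_n$. A community contains no isolated vertex, so maximality implies that $G_n''$ has no $(\delta,K)$-community of size at most $\kappa n$.

Write $H=H_{G_n'}$. The function $\tilde H(a)=H(a\cup V)-H(V)$ is a $B$-bounded coordination potential on $G_n''$. Given any policy for $H$, run a process $\tilde a(t)$ for $\tilde H$ with the same initial profile, influence sets and randomness. Monotonicity gives $a(t)\subseteq\tilde a(t)\cup V$.

Let $M$ minimize $\tilde H(a)-\varepsilon|a|$. Comparison with $\varnothing$ gives

$$H(M\cup V)\le H(V)+\varepsilon n\le3d\varepsilon n.$$

By (1),

$$H(a(t))\le2\operatorname{vol}(M\cup V)+2d|\tilde a(t)\setminus M|\le\frac{12d\varepsilon n}\alpha+2d|\tilde a(t)\setminus M|.$$

Apply Theorem 2.2 to $\tilde a$. For every large $\beta$ there is $\gamma_0>0$ such that $\mathcal L^*(G'_n,\alpha,\beta,\gamma_0)\le14d\varepsilon/\alpha$ for all large $n$. Since $\varepsilon$ is arbitrary, $(G'_n)$ is resilient at $\alpha$. ∎

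## VI. Conclusion

We determined which bounded-degree networks, together with all their subnetworks, preserve the guarantee of log-linear learning against a small fraction of informed mobile adversaries at fixed noise. Small groups of agents repair themselves faster than the adversary can revisit them. Groups of linear size change convention through transitions too large for it to control. Expanding communities of intermediate size have neither protection.

An operator can respond by avoiding such communities, by preventing the adversary from moving, or by forcing it to relocate at random on a prearranged schedule.

Our results concern long-run averages, and the tolerated budget that our proof gives is exponentially small in $\beta$. The best dependence on $\beta$ remains open. So do a characterization at a single payoff gain without link failures, and an extension to potential games that lack monotonicity.

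## Appendix

### A. Proof of Corollary 2.1

By Theorem 2.1, security follows once modularity is ruled out. We use one observation. If a $(\delta,K)$-community $C$ is partitioned into parts of size at most $K$, then at least $\delta|C|/2$ edges run between parts.

(a) Given $\delta$ and $\sigma$, delete at most $\delta\sigma n/4$ edges so that all components have size at most some constant $K$. By the observation, disjoint $(\delta,K)$-communities cover at most $\sigma n/2$ agents.

(b) Given $\delta$, take $\kappa$ from local sparsity with $\varepsilon=\delta/4$. Suppose that $C$ is a $(\delta,K)$-community of size at most $\kappa n$. Each of its components has more than $K$ vertices. A spanning forest of $C$ therefore omits at most $\delta|C|/4+1/\kappa+|C|/K$ edges.

A rooted tree with more than $K$ vertices has a branch of size between $K/d$ and $K$. To find one, take a lowest vertex whose subtree has more than $K$ vertices, and then its largest child subtree. Cutting off such branches splits the forest into parts of size at most $K$, using at most $d|C|/K$ cuts. The observation gives

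$$\frac\delta2\le\frac\delta4+\frac{d+1+1/\kappa}{K},$$

which is false for large $K$.

For each $\varepsilon>0$ there is $\kappa>0$ such that, with probability tending to one, every set of $s\le\kappa n$ vertices in a random $d$-regular graph spans at most $(1+\varepsilon)s$ edges [17, §4.6]. A diagonal choice over $\varepsilon=1/j$ gives the second assertion.

(c) With probability tending to one, a random cubic graph on $m$ vertices is Hamiltonian [19]. Also with probability tending to one, every set $D$ of at most $m/2$ vertices has at least $\delta_0|D|$ boundary edges, for an absolute constant $\delta_0\in(0,1]$ [18]. Using (b), fix a locally sparse sequence of cubic graphs with both properties.

Take $n/m$ copies of the graph on $m$ vertices. Delete one edge of a Hamilton cycle in each copy, and join the resulting Hamilton paths into a ring. This is $G_{n,m}$.

If $m$ is bounded, the sequence is hyperfinite. If $n/m$ is bounded, it is locally sparse.

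Suppose that both tend to infinity. Before the deletion, every nonempty proper subset of a block had at least two boundary edges. The deletion thus removes at most half of them, and each block is a $(\delta_0/2,m/2)$-community. Only $n/m=o(n)$ edges join different blocks. Theorem 2.3 gives a loss of at least $3\alpha/2-3\alpha q-o(1)$. Since $|\mathcal E|=3n/2$, the efficiency is at most $(1+2\alpha q)/(1+\alpha)+o(1)$. ∎

### B. Proof of Theorem 3.1

Write $H=H_G$. Under a static policy, the stationary law is proportional to $\exp\big(-\beta[H(a)+\sum_{i\in a}\xi_i]\big)$. The bracket vanishes at $\varnothing$ and is always at least $H(a)-\gamma n$. So (3) gives the first bound.

Consider a blind policy with $k\le\gamma n$ nodes playing $y$. By monotonicity we may ignore its nodes playing $x$. Put $\ell=\lceil e^\beta\rceil$.

We build a comparison system consisting of a profile $\tilde a$ and $\ell$ *tokens* for each adversarial node. Each token sits on an agent. Give this system the law proportional to

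$$\exp\big(-\beta H(\tilde a)+\beta\cdot\#\{\text{tokens on agents of }\tilde a\}\big).$$

At each step, resample the selected agent's action from its conditional law. Whenever an adversarial node relocates, resample its $\ell$ tokens from their conditional law. Both operations preserve the displayed law. Since the schedule is prearranged, the system has this law at all times.

Given $\tilde a$, the resampled tokens are independent, and each favors agents of $\tilde a$ by a factor $e^\beta$. Let $A\subseteq N$ have $|A|=zn>0$. By Bernoulli's inequality, all $\ell$ tokens land in $A$ with probability at most

$$\Big(1+e^{-\beta}\frac{1-z}z\Big)^{-\ell}\le\Big(1+\frac{1-z}z\Big)^{-1}=z.$$

The weighted marriage theorem [21] states that a random nonempty set $Y\subseteq N$ and a random agent $i$ can be coupled with $i\in Y$ whenever $\mathbb P(Y\subseteq A)\le\mathbb P(i\in A)$ for all $A$. We can therefore place the relocating node on one of its tokens while keeping its position uniform given the past.

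Every agent of $S_y$ then carries a token at all times. By monotonicity, the inclusion $a(t)\subseteq\tilde a(t)$ persists once it holds. It eventually holds almost surely, because $a(t)$ eventually visits $\varnothing$.

Summing over token positions shows that $\tilde a$ has law proportional to $e^{-\beta(H-g)}$, where $0\le g\le\ell k$. By (3), $\mathbb EH(\tilde a)\le\ell k+(n\log2)/\beta$. Finally, (1) gives $H(a)\le(4/\alpha)H(\tilde a)$ whenever $a\subseteq\tilde a$. ∎
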